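\documentclass[twoside]{amsart}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\upd}{\pi^{u,N}_{\mathrm{EnKPF}}}

\begin{document}
\onehalfspacing

\title[Consistency of the ensemble Kalman particle filter]{A short proof of
consistency for the ensemble Kalman particle filter update in the Gaussian
case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ensemble Kalman particle filter divides the likelihood between an
ensemble Kalman step and a reweighting step, in proportions $\gamma$ and
$1-\gamma$. Frei and K\"unsch showed that a single update converges almost
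surely weakly to the posterior as the ensemble grows, for every
$\gamma\in[0,1]$. The assumptions are an iid Gaussian forecast sample, a
strongly consistent covariance estimate and a linear observation with
Gaussian noise. We give a short proof of this theorem. The update is a ratio
of two integrals of bounded continuous functions against one product measure,
so no estimate for its mixture weights or its components is needed. Singular
state covariances and the endpoints $\gamma=0,1$ require no separate
treatment. Under the same assumptions, the proof also allows $\gamma$ to be
chosen from the forecast sample.
\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo filter represents the distribution of an unobserved state by a
sample, which must be updated whenever an observation arrives. The particle
filter \citep{gordon93} does this by reweighting. It makes no Gaussian
approximation, but in high dimensions a few particles tend to receive all the
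weight. The ensemble Kalman filter \citep{evensen94,burgers98} moves the
particles instead. This keeps the sample diverse, but in general it is biased
unless the forecast distribution is Gaussian. The ensemble Kalman particle
filter of \citet{frei12} moves the particles according to a power $\gamma$ of
the likelihood and reweights by the remaining power $1-\gamma$. Their
Theorem~1 says that for an iid Gaussian forecast sample and a linear Gaussian
observation, this update is consistent whatever the value of $\gamma$.

The only earlier proof known to us is the original one. It writes the update
as a Gaussian mixture and compares it with the mixture obtained from the true
forecast covariance. The weights and the components are compared separately,
each by truncation to a compact set and uniform continuity. The assertion
about the resampled ensemble is quoted from \citet[Lemma~7]{frei13}.

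Here we work with the two steps from which Frei and K\"unsch derive the
mixture. The first applies a continuous map to a particle, a noise variable
and the covariance estimate. The second multiplies by a positive, bounded and
continuous function which does not involve the sample. Hence the update
depends continuously on the empirical forecast distribution and the
covariance estimate, and it only remains to evaluate it at their limits.

Continuity arguments are well known for each of the two parent filters.
\citet{crisan02} obtain almost sure convergence of particle filters from the
continuity of Bayes' formula and a fourth moment bound, and we borrow both
devices. For ensemble Kalman filters, Slutsky's theorem and the continuous
mapping theorem are used by \citet{furrer07}, \citet{mandel11} and
\citet{kwiatkowski15}. Limits for non-Gaussian forecasts are found by
\citet{legland11} and \citet{ernst15}. The description of the ensemble Kalman
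step as a map on probability measures is standard in mean field analysis; see
\citet{calvello22} and \citet{jorgensen26}. Our contribution is to observe
that these ideas, applied before the mixture is expanded, remove the whole
comparison argument from the proof of Frei and K\"unsch.

Section~\ref{sec:setting} fixes the notation and states the two textbook facts
on weak convergence that we use. Section~\ref{sec:update} contains the
factorization of the update and the theorem. Section~\ref{sec:gamma} deals
with a data-dependent $\gamma$, and Section~\ref{sec:outlook} with the reach
of the argument. The proofs are collected in the appendix.

\section{Setting, notation and standard facts}
\label{sec:setting}

The state $x\in\R^q$ has forecast distribution $\pi^p$, with mean $\mu^p$ and
covariance $P^p$. The observation $y\in\R^r$ is nonrandom and has likelihood
$\varphi(y;Hx,R)$. Here $H$ is an $r\times q$ matrix, $R$ is positive
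definite, and $\varphi(\cdot\,;m,S)$ is the density of $\N(m,S)$. The target is
the posterior
\[
\pi^u(dx)\propto\varphi(y;Hx,R)\,\pi^p(dx).
\]
State covariances range over the set $\mathcal S$ of symmetric positive
semidefinite $q\times q$ matrices, so they may be singular. The Kalman gain
of $S\in\mathcal S$ is $K(S)=SH'(HSH'+R)^{-1}$.

We write $\Delta_x$ for the point mass at $x$ and $\pi h$ for $\int h\,d\pi$.
The forecast sample $x^p_1,\dots,x^p_N$ has empirical distribution
$\pi^{p,N}=N^{-1}\sum_j\Delta_{x^p_j}$. From it we compute an estimate
$\hat P^N\in\mathcal S$, which is assumed to satisfy
\begin{equation}
\label{eq:cov}
\hat P^N\to P^p\quad\text{almost surely as }N\to\infty.
\end{equation}
This is also the property of the estimate used by \citet{frei12}. For the
sample covariance of an iid sample with finite second moments, it holds by
the strong law of large numbers.

Weak convergence, $\pi_N\Rightarrow\pi$, means that $\pi_Nh\to\pi h$ for all
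bounded continuous $h$. Following \citet{frei12}, we say that random measures
$\pi_N$ converge \emph{almost surely weakly} to $\pi$ if, for each such $h$,
$\pi_Nh\to\pi h$ almost surely. We use two standard facts.

\begin{itemize}
\item[(W1)] If $x^p_1,x^p_2,\dots$ are iid with law $\pi^p$ on $\R^q$, then
with probability one $\pi^{p,N}\Rightarrow\pi^p$
\citep[Theorem~11.4.1]{dudley02}.
\item[(W2)] If $\pi_N\Rightarrow\pi$ and $\rho_N\Rightarrow\rho$ are
probability measures on separable metric spaces, then
$\pi_N\otimes\rho_N\Rightarrow\pi\otimes\rho$
\citep[Theorem~2.8]{billingsley99}.
\end{itemize}

\section{Moving and reweighting: The update as a continuous map}
\label{sec:update}

\subsection{The update of Frei and K\"unsch}

For $\gamma\in[0,1]$, the update is the Gaussian mixture
\begin{equation}
\label{eq:mixture}
\upd=\sum_{j=1}^N\alpha_j\,\N(\mu_j,P^u),
\end{equation}
whose weights sum to one and whose parameters are
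\begin{align*}
\nu_j&=x^p_j+K(\gamma\hat P^N)(y-Hx^p_j), &
Q&=\gamma^{-1}K(\gamma\hat P^N)\,R\,K(\gamma\hat P^N)',\\
\mu_j&=\nu_j+K((1-\gamma)Q)(y-H\nu_j), &
P^u&=\bigl(I-K((1-\gamma)Q)H\bigr)Q,\\
\alpha_j&\propto\varphi\bigl(y;H\nu_j,HQH'+R/(1-\gamma)\bigr).
\end{align*}
At the endpoints the formulas are read as limits: $Q=0$ if $\gamma=0$, which
gives the particle filter, and $\alpha_j=1/N$ if $\gamma=1$, which gives the
ensemble Kalman filter.

\subsection{The two steps}

For $t\in[0,1]$ and a probability measure $\pi$ on $\R^q$, the reweighting
step is
\[
(B_t\pi)(dx)=\frac{\ell_t(x)\,\pi(dx)}{\pi\ell_t},\qquad
\ell_t(x)=\varphi(\sqrt t\,y;\sqrt t\,Hx,R).
\]
The function $\ell_t(x)$ is continuous in $(t,x)$ and satisfies
$0<\ell_t(x)\le\varphi(0;0,R)$. As a function of $x$, it is proportional to
the $t$-th power of the likelihood. Therefore
\begin{equation}
\label{eq:split}
B_{1-t}B_t\pi^p=\pi^u.
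\end{equation}

For the moving step, let $S\in\mathcal S$ and put
\[
G(t,S)=\sqrt t\,SH'(tHSH'+R)^{-1},\qquad
T(x,e,t,S)=x+G(t,S)\bigl(\sqrt t\,(y-Hx)+e\bigr).
\]
Since $tHSH'+R$ is always invertible, $T$ is continuous on
$\R^q\times\R^r\times[0,1]\times\mathcal S$. We denote by $A_{t,S}\pi$ the law
of $T(X,\epsilon,t,S)$, where $X\sim\pi$ and $\epsilon\sim\N(0,R)$ are
independent.

On a Gaussian measure with covariance $S$, the two steps agree. This is the
classical identity behind the ensemble Kalman filter \citep{burgers98}; the
appendix includes a proof for completeness.

\begin{lemma}
\label{lem:gauss}
Let $\pi=\N(m,S)$ with $S\in\mathcal S$, and let $t\in[0,1]$. Then
$\pi\ell_t=\varphi(\sqrt t\,y;\sqrt t\,Hm,tHSH'+R)$ and
\[
B_t\pi=A_{t,S}\pi=\N\bigl(m+K(tS)(y-Hm),\,(I-K(tS)H)S\bigr).
\]
\end{lemma}

In this notation, the construction of \citet{frei12} reads
\begin{equation}
\label{eq:factor}
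\upd=\Phi(\pi^{p,N},\gamma,\hat P^N),\qquad\text{where}\quad
\Phi(\pi,t,S)=B_{1-t}A_{t,S}\pi.
\end{equation}
To check this against \eqref{eq:mixture}, note that $G=G(\gamma,\hat P^N)$
satisfies $\sqrt\gamma\,G=K(\gamma\hat P^N)$ and $GRG'=Q$. Hence
$A_{\gamma,\hat P^N}\pi^{p,N}=N^{-1}\sum_j\N(\nu_j,Q)$. By
Lemma~\ref{lem:gauss}, multiplication by $\ell_{1-\gamma}$ turns $\N(\nu_j,Q)$
into
\[
\varphi\bigl(\sqrt{1-\gamma}\,y;\sqrt{1-\gamma}\,H\nu_j,(1-\gamma)HQH'+R\bigr)
\;\N(\mu_j,P^u).
\]
As a function of $j$, the scalar factor is proportional to $\alpha_j$, also at
the endpoints. Summing over $j$ and normalizing gives \eqref{eq:factor}.

\subsection{Consistency for a Gaussian forecast}

\begin{theorem}[\citealp{frei12}]
\label{thm:main}
Let $x^p_1,x^p_2,\dots$ be iid with law $\pi^p=\N(\mu^p,P^p)$, let $\hat P^N$
be the sample covariance or any other estimate satisfying \eqref{eq:cov}, and
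let $\gamma\in[0,1]$.
\begin{itemize}
\item[(a)] The mixture $\upd$ converges almost surely weakly to $\pi^u$.
\item[(b)] So does $N^{-1}\sum_{j=1}^N\Delta_{x^{u,N}_j}$, provided that for
each $N$ the particles $x^{u,N}_1,\dots,x^{u,N}_N$ are iid with law $\upd$,
conditionally on the forecast sample.
\end{itemize}
\end{theorem}

The proof of (a), written out in the appendix, amounts to the line
\[
\Phi(\pi^{p,N},\gamma,\hat P^N)\Rightarrow\Phi(\pi^p,\gamma,P^p)
=B_{1-\gamma}B_\gamma\pi^p=\pi^u.
\]
It is short for the following reason. In \eqref{eq:mixture}, the estimate
$\hat P^N$ enters every weight, every mean and the common covariance, and each
of these effects has to be controlled. In \eqref{eq:factor} it enters once, as
an argument of $T$. The general theory is not carrying a hidden load: a remark
at the end of the appendix replaces (W1) and (W2) by one inequality and the
strong law.

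We also never use a density on the state space. The last estimate in the
original proof is written in terms of the densities of $\N(\mu_j,P^u)$. It
therefore needs a modification when $P^u$ is singular, which is the case
whenever $r<q$ or $\gamma=0$.

\section{Data-dependent choice of $\gamma$}
\label{sec:gamma}

Theorem~\ref{thm:main} concerns a fixed $\gamma$. In practice,
\citet{frei12} select it from the sample, for instance by requiring a given
effective sample size of the weights $\alpha_j$. The selected values need not
converge. This does no harm, because $\Phi$ is continuous in $\gamma$ as well,
and the limit in the theorem is the same for all $\gamma$.

\begin{corollary}
\label{cor:adaptive}
Under the assumptions of Theorem~\ref{thm:main}, both conclusions remain true
if $\gamma$ is replaced by any measurable function $\gamma_N\in[0,1]$ of
$x^p_1,\dots,x^p_N$.
\end{corollary}

\section{Outlook to other forecasts and sampling schemes}
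\label{sec:outlook}

Normality of $\pi^p$ is used only to evaluate the limit. For an iid sample
from any $\pi^p$ with finite second moments, an estimate satisfying
\eqref{eq:cov} and a fixed $\gamma$, the same proof gives (a) and (b) with
$\pi^u$ replaced by $B_{1-\gamma}A_{\gamma,P^p}\pi^p$. This is a formula for
the limit whose existence is noted by \citet{frei12}. We do not estimate its
distance from the posterior.

Like the original theorem, our results concern one update in fixed dimension
and give no rate. Part (b) does not cover balanced sampling schemes with
dependent draws. For several cycles one would also have to verify
\eqref{eq:cov} at each later time, and this does not follow from weak
convergence alone.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:gauss}}

We use the familiar decorrelation argument. Let $X\sim\pi$ and
$\epsilon\sim\N(0,R)$ be independent, and put $Y=\sqrt t\,HX-\epsilon$. Then
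$G=G(t,S)$ equals $\Cov(X,Y)\Cov(Y)^{-1}$. Thus $Z=X-GY$ is uncorrelated with
$Y$, and by joint normality independent of it. Let $f$ be bounded and
continuous. Computing $\E[f(X)1_{\{Y\in\,\cdot\,\}}]$ by conditioning first on
$X$ and then on $Y$, we find
\[
\int f(x)\,\varphi(v;\sqrt t\,Hx,R)\,\pi(dx)
=\varphi(v;\sqrt t\,Hm,tHSH'+R)\;\E f(Z+Gv)
\]
for almost every $v\in\R^r$. Both sides are continuous in $v$, so we may take
$v=\sqrt t\,y$, for which $Z+Gv=T(X,\epsilon,t,S)$. The choice $f=1$ gives
$\pi\ell_t$, and division by it gives $B_t\pi=A_{t,S}\pi$. Finally,
$T(X,\epsilon,t,S)$ is normal. As $\sqrt t\,G=K(tS)$, its mean is
$m+K(tS)(y-Hm)$ and its covariance is $\Cov(Z)=\Cov(Z,X)=S-K(tS)HS$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $h$ be continuous with $|h|\le1$.

(a) By the definitions of $A_{t,S}$ and $B_{1-t}$,
\begin{equation}
\label{eq:ratio}
\Phi(\pi,t,S)\,h=\frac{\lambda F_h}{\lambda F_1},\qquad
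\lambda=\pi\otimes\N(0,R)\otimes\Delta_{(t,S)},
\end{equation}
where $F_h(x,e,t,S)=(h\,\ell_{1-t})(T(x,e,t,S))$. The functions $F_h$ and
$F_1$ are bounded and continuous, and $F_1>0$. If $\pi_N\Rightarrow\pi$ and
$(t_N,S_N)\to(t,S)$ in $[0,1]\times\mathcal S$, the corresponding product
measures converge weakly to $\lambda$ by (W2). So the numerator and the
denominator in \eqref{eq:ratio} converge, the latter to a positive limit, and
\begin{equation}
\label{eq:cont}
\Phi(\pi_N,t_N,S_N)\Rightarrow\Phi(\pi,t,S).
\end{equation}
By (W1) and \eqref{eq:cov}, there is an event $\Omega_0$ of probability one on
which $\pi^{p,N}\Rightarrow\pi^p$ and $\hat P^N\to P^p$. On $\Omega_0$,
\eqref{eq:factor} and \eqref{eq:cont} give
$\upd\Rightarrow\Phi(\pi^p,\gamma,P^p)$. By Lemma~\ref{lem:gauss} and
\eqref{eq:split}, this limit is $B_{1-\gamma}B_\gamma\pi^p=\pi^u$.

(b) Given the forecast sample, the variables $D_{N,j}=h(x^{u,N}_j)-\upd h$,
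$j=1,\dots,N$, are independent, centred and bounded by $2$ in absolute value.
Let $\bar D_N$ be their average. A product of four of them has conditional
mean zero unless the indices can be grouped into two equal pairs, which
happens for at most $3N^2$ quadruples. Hence $\E\bar D_N^4\le48/N^2$. The sum
$\sum_N\bar D_N^4$ thus has finite expectation, so $\bar D_N\to0$ almost
surely. Together with (a), this gives $N^{-1}\sum_jh(x^{u,N}_j)\to\pi^uh$
almost surely. \qed

\subsection*{Proof of Corollary~\ref{cor:adaptive}}

Fix an outcome in $\Omega_0$. Every subsequence has a further subsequence
along which $\gamma_N$ converges to some $t\in[0,1]$. Along it,
\eqref{eq:cont} gives
$\Phi(\pi^{p,N},\gamma_N,\hat P^N)\Rightarrow\Phi(\pi^p,t,P^p)=\pi^u$. The
limit does not depend on the subsequence, which proves (a). The proof of (b)
is unchanged. \qed

\subsection*{A remark on (W1) and (W2)}

Theorem~\ref{thm:main}(a) can also be obtained without these two facts, by
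the usual comparison of the estimated and the exact gain; cf.\
\citet{ernst15}. If $f$ is bounded with Lipschitz constant $L$, then
\[
\bigl|(A_{\gamma,\hat P^N}\pi^{p,N})f-(A_{\gamma,P^p}\pi^{p,N})f\bigr|
\le L\,\bigl\|G(\gamma,\hat P^N)-G(\gamma,P^p)\bigr\|
\Bigl(\frac1N\sum_{j=1}^N|y-Hx^p_j|+\E|\epsilon|\Bigr),
\]
which tends to zero almost surely. The term $(A_{\gamma,P^p}\pi^{p,N})f$ is an
average of bounded iid variables with mean
$(A_{\gamma,P^p}\pi^p)f=(B_\gamma\pi^p)f$. Hence
$(A_{\gamma,\hat P^N}\pi^{p,N})f\to(B_\gamma\pi^p)f$ almost surely. This
extends to any bounded continuous $f$, because the bounded Lipschitz functions
$\inf_z\{f(z)+k|x-z|\}$ and $\sup_z\{f(z)-k|x-z|\}$, $k=1,2,\dots$, converge
monotonically to $f$ from below and from above. Now take
$f=h\,\ell_{1-\gamma}$ and $f=\ell_{1-\gamma}$, divide, and use
\eqref{eq:split} and \eqref{eq:factor}.

\end{document}
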